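# Regret Minimization with Adaptive Opponents When Only Actions Are Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Repeated Policy Regret (RP-Regret) of Liu, Ozdaglar, Yu and Zhang (2026) when the learner observes only the actions played. Their algorithms read the opponent's entire strategy after each round, and their two-player guarantees under exponentially decaying memory assume a decay rate $\gamma\le1/8$. We determine what is achievable without either requirement. Let the learner and the opponent have $A$ and $B$ actions, and put $d=\log_{1/\gamma}B$ and $D=\log_{1/\gamma}(AB)$. For every $\gamma<1$, the minimax regret against a time-varying opponent and a static comparator is $T^{1-1/\max\{3,d\}+o(1)}$. When $d\ge3$, revealing the opponent's strategies does not improve the exponent. We also construct an opponent that never changes its strategy and still forces regret $\sqrt T\exp(\Omega((\log T)^{D/(D+2)}))$. This rate is optimal when $D<2$.

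## 1 Introduction

In a repeated game, an action changes how the opponent plays later. RP-Regret (Liu et al., 2026) accounts for this by comparing the learner with a history-dependent strategy, evaluated on the play that this strategy would have produced. Liu et al. show that some forgetting by both the opponent and the comparator is necessary for sublinear regret. Under exponential forgetting they obtain regret $O(T^{0.8}P_T^{0.2})$ plus a truncation error. Here $P_T$ bounds the comparator's variation, and the hidden constant is exponential in the truncation length.

However, their algorithms are told how the opponent would have responded to every history, while a player usually sees only the response to one. For this feedback, the rate $\tilde\Theta(T^{2/3})$ is known for constant comparators and bounded memory (Arora et al., 2012; Dekel et al., 2014). The comparators of RP-Regret form an infinite-dimensional class on which the loss is non-convex, so these results leave its rate undetermined. Appendix A discusses further related work.

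**Our Contributions.**

(i) We construct a fixed opponent against which regret $\sqrt T\,\mathrm{polylog}\,T$ is impossible, for every $\gamma>0$ and already in a $2\times2$ game. We match the resulting rate when $D<2$.

(ii) We determine the minimax exponent against time-varying opponents and static comparators, for all action sets and all $\gamma<1$.

(iii) For time-varying comparators, we determine the exponent when $d\ge3$. When $d\le3$ we obtain regret $T^{o(1)}(T^{2/3}+T^{3/4}P_T^{1/4})$.

**Challenges & Our Techniques.** A forgetful comparator cannot play a prescribed secret sequence of actions. It can, however, leave a statistical signature in its recent play. Our fixed opponent rewards one secret signature.

For the upper bound, average regret $\varepsilon$ allows exploration in only an $\varepsilon$ fraction of the rounds. For large $d$, this gives fewer samples than the comparator has relevant parameters. We use three steps:

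1. We reproduce the effect of a small permanent change of strategy by amplified changes in isolated rounds. This makes the problem linear.
2. We reuse the learner's random seeds. This removes $A$ from the exponent.
3. We analyze the mean of the gradient iterates, which follows noiseless gradient descent. The variance caused by rare exploration then only limits the step size.

**Motivating Example.** Consider the worst $2\times2$ game with $\gamma=1/8$. The minimax regret is $T^{2/3+o(1)}$ against time-varying opponents and $\sqrt T\exp(\Theta((\log T)^{1/4}))$ against fixed ones. The exponent $2/3$ persists until $\gamma=2^{-1/3}$ and then increases to $1$.

## 2 Preliminaries

**Notation.** Constants may depend on $A$, $B$, $\gamma$ and a parameter $\theta$ introduced in §4.2. The notation $\tilde O$ also hides powers of $\log T$. We take $T$ large and write

$$d=\frac{\log B}{\log(1/\gamma)},\qquad D=\frac{\log(AB)}{\log(1/\gamma)},\qquad q=\max\{3,d\}.$$

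**Repeated Games.** In round $t$, the learner plays $a_t\in[A]$ and the opponent simultaneously plays $b_t\in[B]$, where $A,B\ge2$. The learner's loss is $\mathcal L(a_t,b_t)\in[0,1]$, and $\mathcal L$ is known.

**History and Strategy.** A history is a finite sequence of action pairs. A strategy maps histories to distributions over actions. We write $h^{(k)}$ for the last $k$ rounds of $h$, or all of $h$ if it is shorter. The following is Condition 3 of Liu et al.

**Condition 1 (Exponential Decay Memory).** Fix $\gamma\in(0,1)$. A strategy $\pi$ of either player belongs to $\mathcal X_\gamma$ if
$$\pi(a\mid h)\ge(1-\gamma^{k+1})\,\pi(a\mid h')$$
for every action $a$, whenever $h$ and $h'$ have a common suffix of length $k\ge0$.

Put $\kappa_k=-\log(1-\gamma^{k+1})=\Theta(\gamma^k)$ and $\Gamma=\sum_k\kappa_k$.

## 3 RP-Regret with Action Feedback

### 3.1 Definition

The opponent fixes strategies $\sigma_1,\dots,\sigma_T\in\mathcal X_\gamma$ before play. They react to the history, and the learner does not know them. The learner may use any randomized function of the observed actions. Let $J_T(\hat\pi_{1:T})$ be the expected total loss of $\hat\pi_{1:T}$ against $\sigma_{1:T}$. The RP-Regret is

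$$R_T=\mathbb E\sum_{t=1}^T\mathcal L(a_t,b_t)-\inf_{\hat\pi_{1:T}}J_T(\hat\pi_{1:T}).$$

The infimum is over sequences in $\mathcal X_\gamma$ with $\sum_t\|\hat\pi_t-\hat\pi_{t-1}\|_\infty\le P_T$, where $0\le P_T\le T$. Define
$$R_T^*(P_T)=\sup_{\mathcal L}\ \inf_{\text{learner}}\ \sup_{\sigma_{1:T}}R_T.$$
Let $R_T^{\rm fix}$ be the same quantity with $P_T=0$ and $\sigma_1=\dots=\sigma_T$.

### 3.2 How Small Can RP-Regret Be?

If a fixed opponent reveals its strategy after the first round, the regret is $O(1)$ by Lemma 3 below. With action feedback, it exceeds $\sqrt T$ by more than any power of $\log T$.

**Theorem 1 (Fixed Opponent).** For all $A,B,\gamma$ there is $c>0$ such that
$$R_T^{\rm fix}\ge\sqrt T\exp\big(c(\log T)^{D/(D+2)}\big).$$

**Theorem 2 (Time-Varying Opponent).** For all $A,B,\gamma$,
$$R_T^*(P_T)=\Omega\Big(\frac{T^{2/3}}{\log T}+T^{1-1/d}+T(P_T/T)^{1/(d+1)}\Big).$$
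The last two terms remain lower bounds if $\sigma_t$ is revealed after round $t$.

Theorem 2 adapts arguments of Dekel et al. (2014) and Hazan and Megiddo (2007). The main work for time-varying opponents is the matching upper bound. Both theorems are proved in Appendix B, and Table 1 summarizes the outcome.

| Opponent | Comparator | Minimax regret | Range |
|---|---|---|---|
| Fixed | Static | $\sqrt T\exp(\Theta((\log T)^{D/(D+2)}))$ | $D<2$ |
| Time-varying | Static | $T^{1-1/\max\{3,d\}+o(1)}$ | all $A,B,\gamma$ |
| Time-varying | Variation $P_T$ | $T^{1+o(1)}\big(T^{-1/d}+(P_T/T)^{1/(d+1)}\big)$ | $d\ge3$ |

*Table 1: The cases in which our lower and upper bounds match.*

## 4 RP-Regret Minimization

### 4.1 Finite-Memory Approximation

**Lemma 3 (Forgetting).** Start the same sequences of strategies from $\mathcal X_\gamma$ at two arbitrary histories. The laws of all play after the first $m$ new rounds are within total variation $C\lambda^m$, for constants $C$ and $\lambda<1$.

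Put $\beta=T^{-D-5}$, and choose $m=\Theta(\log T)$ with $C\lambda^m\le\beta$ and $\gamma^m\le\beta$. Replacing $h$ by $h^{(m)}$ in a strategy preserves Condition 1 and changes any expected total loss by at most $T^2\gamma^m$. We therefore assume that the opponent has memory $m$.

After also mixing in the uniform distribution with weight $T^{-2}$, we may restrict static comparators, at cost $O(1)$, to
$$\mathcal X^*=\{\pi\in\mathcal X_\gamma:\ \pi\text{ has memory }m,\ \pi\ge1/(AT^2)\}.$$
We give $\mathcal X^*$ the distance $\sup_{a,h}|\log\pi(a\mid h)-\log\pi'(a\mid h)|$.

**Lemma 4 (Covering).** For $0<\delta\le1$, the set $\mathcal X^*$ has a partition into $\exp(O(\delta^{-D}+\log\log T))$ cells of diameter at most $\delta$.

Both lemmas are proved in Appendix E.

### 4.2 Minimizing RP-Regret with Time-Varying Opponents

Fix $\theta\in(0,1)$ and set
$$\varepsilon=T^{-1/q},\qquad L=5m+1,\qquad M=T^\theta/\varepsilon,\qquad r=\lceil3/\theta\rceil.$$
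Two small constants $\tau,\tau'$ are chosen in Appendix C.3. Let $\mathcal N$ be a $T^{-\theta}$-net and $\bar{\mathcal N}$ a $\tau'$-net of $\mathcal X^*$, both given by Lemma 4. Assign each $\pi\in\mathcal N$ a *parent* $\bar\pi\in\bar{\mathcal N}$ within distance $\tau'$.

Let $\mathcal U$ consist of the sets $U\subseteq[3m]$ that are unions of at most $r$ intervals and satisfy $\gamma^{|U|}\ge\varepsilon$, including the empty set. Its size is $K=\tilde O(1)$.

**Blocks and seeds.** Skip a uniformly random number $o\in\{0,\dots,2L-1\}$ of rounds, and divide the rest into blocks $j=1,2,\dots$ of length $L$. Play arbitrarily outside complete blocks. An even block has $3m$ *seeded* rounds, one *decision* round, and $2m$ further rounds. Write $c_U$ for the action pairs at its seeded positions in $U$.

Draw independent standard exponential variables $\omega_{s,a}$, for $s\in[3m]$ and $a\in[A]$. The same variables are used in every even block. The *winner* for a distribution $p$ at position $s$ is $\arg\min_a\omega_{s,a}/p(a)$.

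**Experts.** Each $\pi\in\mathcal N$ defines an expert with its own variables $x_{U,c,a}\in[-1,1]$, initially zero. Here $U\in\mathcal U$, $c$ is a possible value of $c_U$, and $a\in[A]$. The expert samples from $\pi$ with fresh randomness, with two exceptions.

- In seeded rounds it plays the winner for $\pi(\cdot\mid h)$. If this has differed from the winner for $\bar\pi(\cdot\mid h)$ in $\lceil\tau L\rceil$ rounds of the block, the block *overflows*. The expert then plays the parent's winner in the remaining seeded rounds.
- In the decision round it plays $a$ with probability $\pi(a\mid h)(1+X(a)-\bar X)$, where
$$X(a)=\frac1{2K}\sum_{U\in\mathcal U}x_{U,c_U,a},\qquad \bar X=\sum_a\pi(a\mid h)X(a).$$

The *untilted* expert uses $X=0$.

**Probes.** Draw independent $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$. For $j\ge2$, probe $j$ occurs if $\xi_{j-1}=0$ and $\xi_j=1$. It occupies blocks $j-1$ and $j$, so probes never overlap.

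In a probe, the learner picks $\bar\pi\in\bar{\mathcal N}$ uniformly. In seeded rounds it plays the winner for $\bar\pi$ with probability $1-\tau$, and a uniform action otherwise. In other rounds it samples from $\bar\pi$.

If probe $j$ occurs and picks the parent of $\pi$, let $Z_j(\pi)$ be $|\bar{\mathcal N}|/(\varepsilon(1-\varepsilon))$ times the likelihood ratio of the untilted expert to the probing strategy over both blocks. Otherwise let $Z_j(\pi)=0$. The opponent's probabilities cancel in this ratio, so the learner can compute it.

**Updates.** Let $\Lambda$ be the average loss in block $j$. For an even block with decision round $t$ and preceding history $h$, and for $i=(U,c,a)$, put
$$F_i=\mathbf 1\{c_U=c\},\qquad G_i=F_i\,\big(\mathbf 1\{a_t=a\}-\pi(a\mid h)\big)\,\Lambda.$$
With $\mu_U=\varepsilon\gamma^{-|U|}$ and $\eta_U=\mu_UT^{-\theta}/M$, every expert updates
$$x_i\leftarrow\mathrm{clip}_{[-1,1]}\big(x_i-\eta_UZ_j(\pi)(G_i+\mu_UF_ix_i)\big).\tag{1}$$

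The learner runs Hedge on $\mathcal N$ with rate $\eta_0=\sqrt{\log|\mathcal N|/(MT)}$ and losses
$$\hat\ell_j(\pi)=Z_j(\pi)\,\Lambda\,(1+X(a_t)-\bar X).$$
The last factor uses the variables before the update, and equals $1$ in odd blocks. Initially and after each probe, the learner draws an expert from Hedge and follows it until the next probe.

**Theorem 5.** With $P_T=0$, this algorithm has regret $T^{1-1/q+O(\theta)}$, where the constant in the exponent depends only on $D$. Hence $R_T^*(0)=T^{1-1/q+o(1)}$.

**Corollary 6.** $R_T^*(P_T)\le T^{1+o(1)}\big(T^{-1/q}+(P_T/T)^{1/(q+1)}\big)$.

The proofs are in Appendix C.

### 4.3 Minimizing RP-Regret with a Fixed Opponent

Against a fixed opponent, the learner can discard strategies permanently and explore only with those that remain.

**Theorem 7.** If $D<2$, then $R_T^{\rm fix}\le\sqrt T\exp\big(O((\log T)^{D/(D+2)})\big)$.

The algorithm and proof are in Appendix D.

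## 5 Conclusion

Observed actions suffice for sublinear RP-Regret at every decay rate $\gamma<1$, and the optimal exponent changes behavior at $B\gamma^3=1$. We have not determined the dependence on $P_T$ when $d<3$, or the fixed-opponent rate when $D\ge2$. We do not claim that our algorithms run in polynomial time. They also do not satisfy Condition 1 themselves, so the theorems give no guarantee in self-play.

## A Detailed Related Work

**Adversarial Transitions.** Abbasi-Yadkori et al. (2013) compete with a policy class in mixing MDPs whose changing transitions are revealed. Liu, Wang and Jin (2022) prove exponential lower bounds for episodic Markov games with hidden opponent policies. Wang et al. (2026) use history-dependent policies and importance sampling of trajectories in episodic adversarial MDPs. Arora (2026) studies episodic policy regret against a time-invariant response map. Our setting has no resets, and the relevant memory length grows with $T$.

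**Nonparametric Online Learning.** For Lipschitz policies on contexts of dimension $d\ge2$, the full-information rate is $\tilde\Theta(T^{1-1/d})$ (Hazan and Megiddo, 2007; Cesa-Bianchi et al., 2017). The latter paper obtains larger exponents under partial feedback. In these models the learner does not affect the contexts.

**Borrowed Tools.** We use the performance difference identity (Kakade and Langford, 2002), likelihood-ratio gradients (Williams, 1992), fixed random seeds (Ng and Jordan, 2000), and Hedge with rare observations (Cesa-Bianchi et al., 2005). Lemma 3 follows the coupling of Bressaud et al. (1999), and Lemma 4 follows the counting of Kolmogorov and Tikhomirov (1959).

We also use Freedman's (1975) inequality. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

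## B Proofs of Hardness Results

On either action set, let $\chi(1)=1$, $\chi(2)=-1$, and $\chi=0$ elsewhere.

### B.1 Proof of Theorem 1

**Construction.** Let $\mathcal L(a,b)=(1-\chi(b))/2$. For an integer $k$, put
$$S=(AB)^k,\qquad\delta=\gamma^k/A,\qquad n=\lceil S/\delta^2\rceil.$$
Take the largest $k$ with $\gamma^{n+k}\ge T^{-1/4}$. Then $n=\Theta(\log T)$ and $n=\Theta(S^{1+2/D})$, so $S=\Theta((\log T)^{D/(D+2)})$. Set
$$p=e^{-S/512},\qquad \eta=\tfrac14(Tp)^{-1/2}.$$
For large $T$ we have $\eta\le T^{-1/4}\le\gamma^{n+k}$.

The *context* $c_s$ of round $s$ is the preceding $k$ rounds. For a secret $z\in\{\pm1\}^S$ indexed by contexts, define the comparator
$$\pi_z(a\mid h)=\frac1A\Big(1+\frac{\gamma^k}2z_{h^{(k)}}\chi(a)\Big).$$
On histories shorter than $k$ it is uniform.

For a history of length at least $n+k$, define $Y\in\mathbb R^S$ by $Y_c=\sum_s\mathbf 1\{c_s=c\}\chi(a_s)$, summing over the last $n$ rounds. The history is *accepted* if
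$$\langle z,Y\rangle>\sqrt S\,\|Y\|_2/16.$$
Shorter histories are not accepted. The opponent always uses
$$\sigma_z(b\mid h)=\frac1B\big(1+\eta\chi(b)\mathbf 1\{h\text{ is accepted}\}\big).$$

The comparator has memory $k$ and probability ratios at least $1-\gamma^k$. The opponent has memory $n+k$ and ratios at least $1-\eta$. So both lie in $\mathcal X_\gamma$. The expected loss is $1/2-\eta/B$ after an accepted history and $1/2$ otherwise.

**The comparator is usually accepted.** Under $(\pi_z,\sigma_z)$, let $n_c$ count the visits to $c$ in the window. Then $Y_c=\delta z_cn_c+V_c$, where $V$ is a sum of martingale differences with
$$\mathbb E\|V\|_2^2\le n,\qquad\mathbb E\langle z,V\rangle^2\le n.$$

For $s<s'$, the event $c_s=c_{s'}$ requires each of $k$ rounds to repeat a specified earlier round. Its probability is at most $(1+\gamma^k)^k(1+\eta)^k/S\le2/S$. Hence $\mathbb E\sum_cn_c^2\le n+2n^2/S\le3n^2/S$, and
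$$\mathbb E\|Y\|_2^2\le6\delta^2n^2/S+2n\le8\delta^2n^2/S.$$

By Markov's inequality, $\|Y\|_2<8\delta n/\sqrt S$ with probability at least $7/8$. By Chebyshev's inequality, $\langle z,Y\rangle=\delta n+\langle z,V\rangle\ge\delta n/2$ with probability at least $1-4/S\ge7/8$. So after the first $n+k$ rounds, the history is accepted with probability at least $3/4$.

**The learner is usually rejected.** For any fixed history and uniform $z$, Hoeffding's inequality bounds the probability of acceptance by $p$. Let $N_z$ count the rounds preceded by an accepted history, and let $\mathbb P_0$ be the law of play against the uniform opponent. Then some $z$ has $\mathbb E_0N_z\le Tp$.

Let $\mathbb P_z$ be the law against $\sigma_z$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\mathbb E_0N_z\cdot\frac1B\log\frac1{1-\eta^2}\le Tp\eta^2=\frac1{16}.$$
By Pinsker's inequality, $\mathbb E_zN_z\le Tp+T/\sqrt{32}\le T/4$. The regret against $\sigma_z$ is therefore at least
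$$\frac\eta B\Big(\frac34(T-n-k)-\frac T4\Big)\ge\frac{\sqrt T\,e^{S/1024}}{16B}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

**The first term.** Dekel et al. (2014) prove the following. For every randomized two-armed bandit algorithm, some oblivious losses $\ell_t\in[0,1]^2$ force expected regret $\Omega(T^{2/3}/\log T)$ when each switch of arm costs $1$.

Identify action $1$ with arm $1$ and all other actions with arm $2$. Let $i_t$ be the arm of $a_t$, and let $\mathcal L(a,b)=\mathbf 1\{b=1\}$. In round $t+1$, the opponent plays $1$ with probability
$$\frac12+\frac{\gamma^2}4\big(\ell_t(i_t)+\mathbf 1\{i_t\ne i_{t-1}\}\big)$$
and plays $2$ otherwise. Terms that refer to missing rounds are zero.

This strategy has memory two and ratios at least $1-\gamma^2$, so it lies in $\mathcal X_\gamma$. A bandit player can simulate it from bandit feedback. Regret against constant actions equals $\gamma^2/4$ times the bandit regret with switching costs, up to $O(1)$.

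**The other terms.** Let $\mathcal L(a,b)=(1-\chi(a)\chi(b))/2$. The opponent draws $b_1,\dots,b_T$ independently and uniformly before play, and $\sigma_t$ plays $b_t$ after every history. Every learner has expected loss $T/2$, even if past strategies are revealed.

Divide time into segments of length $H\le T$. Take the least $k$ with $B^k\ge BH$, and put $\alpha=\gamma^k/2$. Then $\alpha=\Theta(H^{-1/d})$ and $\alpha\le H^{-1/d}$.

Let $c_t=(b_{t-k},\dots,b_{t-1})$. In each segment, let $z_c$ be the sign of the sum of $\chi(b_t)$ over its rounds with $c_t=c$. The comparator plays $a\in\{1,2\}$ with probability $(1+\alpha z_c\chi(a))/2$ in context $c$, and uses $z_c=0$ on histories shorter than $k$. It lies in $\mathcal X_\gamma$ and has variation at most $(\lceil T/H\rceil-1)\alpha$.

Every context contributes a nonnegative gain over loss $1/2$. A round contributes $\alpha/2$ if $\chi(b_t)\ne0$ and its context is unique in its segment. Contexts of distinct rounds coincide with probability $B^{-k}$, so this event has probability at least $2/B-HB^{-k}\ge1/B$. The expected regret is thus $\Omega(TH^{-1/d})$.

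Taking $H=T$ gives the second term. Taking $H=\lceil(T/P_T)^{d/(d+1)}\rceil$ gives the third. If this value exceeds $T$, the second term already dominates the third. $\blacksquare$

## C Proofs of Theorem 5 and Corollary 6

Fix a comparator $\hat\pi\in\mathcal X^*$ and a net point $\pi\in\mathcal N$ within distance $T^{-\theta}$. Write $\mathbb E_\pi$ for play of $\pi$ with fresh randomness throughout. Extend the opponent's sequence past round $T$ by repeating $\sigma_T$.

### C.1 Linearization

Let $Q_t(h,a)$ be the expected loss in rounds $t,\dots,t+2m$ when the learner plays $a$ after $h$ and then follows $\pi$. Put
$$\mathrm{Adv}_t=Q_t(h,a_t)-\sum_a\pi(a\mid h)Q_t(h,a).$$
It depends only on $a_t$ and the preceding $m$ rounds. For any $t>3m$, identify $[3m]$ with the rounds preceding $t$, which defines $c_U$.

**Lemma 8.** There are functions $w_U$, independent of $t$, with $|w_U|=\tilde O(\min\{T^{-\theta},\gamma^{|U|}\})$ and
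$$J_T(\hat\pi)-J_T(\pi)=\sum_{t=3m+1}^T\sum_{U\in\mathcal U}\mathbb E_\pi\big[w_U(c_U,a_t)\,\mathrm{Adv}_t\big]+\tilde O(\varepsilon T).$$

*Proof.* Replace $\pi$ by $\hat\pi$ one round at a time, starting from the first. By Lemma 3, a single action affects the total later loss by $O(1)$, and the loss beyond $2m$ further rounds by at most $T\beta$. Hence
$$J_T(\hat\pi)-J_T(\pi)=\sum_{t=3m+1}^T\mathbb E_{\hat\pi}\mathrm{Adv}_t+\tilde O(1).$$

Again by Lemma 3, each expectation changes by $\tilde O(\beta)$ if $\hat\pi$ is used only from round $t-2m$ on, with $\pi$ used earlier. Write $\rho(a,h)=\hat\pi(a\mid h)/\pi(a\mid h)$, and let $h_s$ be the history before round $s$. Since $\mathbb E_\pi\mathrm{Adv}_t=0$, the modified expectation equals
$$\mathbb E_\pi\Big[\Big(\prod_{s=t-2m}^t\rho(a_s,h_s)-1\Big)\mathrm{Adv}_t\Big].$$

Expand the product in the quantities $\rho-1$, each at most $2T^{-\theta}$ in absolute value. The terms with more than $r$ factors total at most $\sum_{l>r}((4m+2)T^{-\theta})^l\le T^{-2}$.

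In the other terms, substitute $\rho-1=\sum_{k=0}^m\phi_k$, where
$$\phi_0=\rho(a,\emptyset)-1,\qquad\phi_k=\rho(a,h^{(k)})-\rho(a,h^{(k-1)}).$$
Condition 1 gives $|\phi_k|=O(\min\{T^{-\theta},\gamma^k\})$.

This leaves $\tilde O(1)$ products $\prod_s\phi_{k_s}(a_s,h_s)$. Each depends only on $a_t$ and the rounds in $U=\bigcup_s[s-k_s,s]\setminus\{t\}$. This is a union of at most $r$ intervals with $|U|\le r+\sum_sk_s$. The product is therefore $O(\min\{T^{-\theta},\gamma^{|U|}\})$. Discard the products with $\gamma^{|U|}<\varepsilon$, and group the rest by $U$. $\blacksquare$### C.2 Gradient Descent in the Mean

**Lemma 9.** Let $(\hat f_j,\hat g_j)$ be an adapted sequence of length at most $T$ with $|\hat g_j|\le\hat f_j\le M$. Suppose its conditional means are within $4\beta$ of deterministic numbers $(f_j,g_j)$ with $|g_j|\le f_j\le1$. Let $\varepsilon\le\mu\le1$, $\eta=\mu T^{-\theta}/M$, $x_1=0$, and
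$$x_{j+1}=\mathrm{clip}_{[-1,1]}\big(x_j-\eta(\hat g_j+\mu\hat f_jx_j)\big).$$
Then for $|u|\le1/2$,
$$\sum_j(\mathbb Ex_j-u)g_j\le\frac{u^2}{2\eta}+(2\eta+\mu u^2)\sum_jf_j+O(T\beta).$$

The usual analysis has $\eta M$ in place of $\eta$ in the second term.

*Proof.* Write the value before clipping as $(1-\eta\mu f_j)x_j-\eta g_j+\zeta_j$. Then $|\zeta_j|\le4\eta M\le4T^{-\theta}$. Its conditional mean is $O(\eta\beta)$, and its conditional variance is at most $4\eta^2M(f_j+4\beta)$.

Set $y_1=0$ and $y_{j+1}=(1-\eta\mu f_j)y_j+\zeta_j$. By telescoping,
$$\sum_{i\le j}f_i\prod_{i<l\le j}(1-\eta\mu f_l)\le\frac1{\eta\mu}.$$
So the conditional variances in the expansion of $y_{j+1}$ sum to $O(T^{-\theta})$. By Freedman's inequality, the event $\mathcal E=\{\max_j|y_j|\le1/10\}$ fails with probability $\nu=e^{-\Omega(T^\theta)}$.

Let $x_j^*$ follow the clipped recursion with $\zeta_j=0$. We have
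$$x_{j+1}-y_{j+1}=\mathrm{median}\big(-1-y_{j+1},\ (1-\eta\mu f_j)(x_j-y_j)-\eta g_j,\ 1-y_{j+1}\big).$$
The median is $1$-Lipschitz in the maximum norm, so induction gives $|x_j-y_j-x_j^*|\le1/10$ on $\mathcal E$. Thus $|x_j-x_j^*|\le1/5$ on $\mathcal E$, and $\bar x_j=\mathbb Ex_j$ is within $1/4$ of $x_j^*$.

Let $e_j$ be the value before clipping minus the value after. On $\mathcal E$, if $e_j>0$ then $x_{j+1}=1$, and so $\bar x_{j+1}>1/2\ge u$. The case $e_j<0$ is symmetric. Therefore $\mathbb Ee_j\cdot(\bar x_{j+1}-u)\ge-O(\nu)$. Also,
$$\bar x_{j+1}+\mathbb Ee_j=\bar x_j-\eta(g_j+\mu f_j\bar x_j)+O(\eta\beta).$$
Subtracting $u$ and squaring gives
$$(\bar x_{j+1}-u)^2\le(\bar x_j-u)^2-2\eta(g_j+\mu f_j\bar x_j)(\bar x_j-u)+4\eta^2f_j+O(\eta\beta+\nu).$$
Sum over $j$, and use $-\bar x_j(\bar x_j-u)\le u^2/4$ and $\nu\le\eta\beta$. $\blacksquare$

### C.3 Seeds and Estimators

**Choice of constants.** Since $L=\Theta(\log T)$, we can choose $\tau$ and then $\tau'$ so that
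$$(1-\tau)^{-L}(A/\tau)^{\lceil\tau L\rceil}\le T^{\theta/4},\qquad e^{2L\tau'}\le T^{\theta/4},\qquad2^L(2\tau')^{\tau L}\le T^{-2}.$$
The first two expressions bound the likelihood ratio in the seeded and unseeded rounds of a probe. As $|\bar{\mathcal N}|=\tilde O(1)$, we get $Z_j\le M$ for every expert.

**Reference law.** Let $\mathbb E_j^\omega$ denote expectation when $\pi$ is played with fresh randomness before block $j$, and its untilted expert is played in block $j$.

**Lemma 10.** There are sets $\mathcal C_U(\omega)$ with $\mathbb E|\mathcal C_U(\omega)|=O(B^{|U|})$ such that $c_U\in\mathcal C_U(\omega)$ unless the block overflows. Averaged over $\omega$, the reference law overflows with probability at most $T^{-2}$, and is within total variation $T^{-2}$ of ordinary play of $\pi$.

*Proof.* For a positive distribution $p$ and a real $v$, the exponential law gives
$$\Pr\Big(\frac{\omega_{s,a}}{p(a)}\le e^v\frac{\omega_{s,a'}}{p(a')}\ \ \forall a'\ne a\Big)=\frac{e^vp(a)}{e^vp(a)+1-p(a)}.\tag{2}$$

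Under the reference law, the seeds at position $s$ are independent of the preceding history. Taking $v=0$ shows that playing the winners for $\pi$ reproduces $\pi$. Taking $v=-2\tau'$ and summing over $a$ shows that the winners for $\pi$ and $\bar\pi$ differ with conditional probability at most $2\tau'$. Overflow therefore has probability at most $2^L(2\tau')^{\tau L}\le T^{-2}$.

Now fix a possible value $c$ of $c_U$. For $s\in U$, let $k(s)$ be the number of earlier positions in the same maximal interval of $U$. Let $p_s$ be $\pi$ evaluated on those $k(s)$ rounds of $c$. Put $c$ in $\mathcal C_U(\omega)$ if, for every $s\in U$, its action $a_s$ satisfies the event in (2) with $p=p_s$ and $v=2\kappa_{k(s)}$.

By Condition 1, every value produced without overflow belongs to this set. By (2) and independence across positions,
$$\mathbb E|\mathcal C_U(\omega)|\le e^{2r\Gamma}\sum_c\prod_{s\in U}p_s(a_s)=e^{2r\Gamma}B^{|U|}.\qquad\blacksquare$$

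**Near-unbiasedness.** Let $\mathcal G_j$ be generated by $o$, $\omega$, $\xi_1,\dots,\xi_j$, and the observations in probes of index at most $j$. The pair $(\xi_{j-1},\xi_j)$ is independent of $\mathcal G_{j-2}$.

Let $\Phi$ be a function of block $j$ and the preceding $m$ rounds, chosen measurably in $\mathcal G_{j-2}$, with $|\Phi|\le2$. Weighting by $Z_j(\pi)$ changes the law of both probe blocks to that of the untilted expert. Block $j-1$ then ends with $2m$ fresh rounds of $\pi$. By Lemma 3, its last $m$ rounds are within total variation $\beta$ of the reference law, and they determine the law of block $j$. Hence
$$\big|\mathbb E[Z_j(\pi)\Phi\mid\mathcal G_{j-2}]-\mathbb E_j^\omega\Phi\big|\le4\beta.\tag{3}$$
The same holds for every expert, with its own reference law.

### C.4 Proof of Theorem 5

All sums are over complete blocks $j\ge2$. The other rounds contribute $O(L)$.

**One expert competes with $\hat\pi$.** Let $\ell_j(\pi)$ be the expected average loss of the expert in block $j$, with its current variables $x_{j,i}$, after fresh play of $\pi$. For odd $j$ this is $\mathbb E_j^\omega\Lambda$. For even $j$, the definition of the tilt gives
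$$\ell_j(\pi)=\mathbb E_j^\omega\Lambda+\frac1{2K}\sum_ix_{j,i}\,g_{j,i},\qquad g_{j,i}=\mathbb E_j^\omega G_i=\frac1L\mathbb E_j^\omega\big[\mathbf 1\{c_U=c,a_t=a\}\mathrm{Adv}_t\big].\tag{4}$$

Condition on $(o,\omega)$. By (3), Lemma 9 applies to (1) along the even blocks, with $f_{j,i}=\mathbb E_j^\omega F_i$. Compare coordinate $i=(U,c,a)$ with
$$u_i=4KL\,w_U(c,a)\,\mathbf 1\{c\in\mathcal C_U(\omega)\}.$$
Lemma 8 gives $|u_i|\le1/2$ for large $T$.

Fix $U$ and put $\alpha=\gamma^{|U|}\in[\varepsilon,1]$. Then
$$|u_i|=\tilde O(\alpha),\qquad B^{|U|}=\alpha^{-d},\qquad\mu_U=\varepsilon/\alpha,\qquad\eta_U=T^{-2\theta}\varepsilon^2/\alpha.$$
Also $\sum_{c,a}f_{j,i}=A$, and there are at most $AT^D$ coordinates for this $U$. Summing Lemma 9 over them and applying Lemma 10 gives
$$\mathbb E\sum_{j\text{ even}}\sum_{c,a}(x_{j,i}-u_i)g_{j,i}\le\tilde O\big(T^{2\theta}\alpha^{3-d}\varepsilon^{-2}+\varepsilon T\big)=\tilde O(T^{2\theta}\varepsilon T).\tag{5}$$
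The last step uses $\alpha^{3-d}\varepsilon^{-2}\le\varepsilon^{1-q}=\varepsilon T$.

Next replace $x_{j,i}$ by $u_i$ in (4), multiply by $L$, and average over $\omega$. By Lemma 10, up to $\tilde O(T^{-2})$ the result is the expected loss of $\pi$ in the block plus
$$2L\sum_U\mathbb E_\pi[w_U(c_U,a_t)\mathrm{Adv}_t].$$
Apart from $O(L)$ boundary rounds, each round is a decision round with probability $1/(2L)$ over $o$. So Lemma 8 and (5) yield
$$L\,\mathbb E\sum_j\ell_j(\pi)\le J_T(\hat\pi)+\tilde O(T^{2\theta}\varepsilon T).\tag{6}$$

**Hedge competes with this expert.** Let $p_j$ be the Hedge distribution computed from probes of index at most $j-2$. If probe $j$ occurs then probe $j-1$ does not, so $p_j$ is the current distribution whenever $\hat\ell_j\ne0$. The Hedge inequality for nonnegative losses gives
$$\sum_j\big(\langle p_j,\hat\ell_j\rangle-\hat\ell_j(\pi)\big)\le\frac{\log|\mathcal N|}{\eta_0}+\frac{\eta_0}2\sum_j\langle p_j,\hat\ell_j^2\rangle.$$
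Take expectations, using (3) and $\hat\ell_j\le2M$. By Lemma 4 and $T\ge\varepsilon^{-3}$,
$$\mathbb E\sum_j\big(\langle p_j,\ell_j\rangle-\ell_j(\pi)\big)\le O\big(\sqrt{MT\log|\mathcal N|}\big)=\tilde O\big(T^{\theta(D+1)/2}\varepsilon T\big).\tag{7}$$

**The learner's loss.** Block $j-1$ or $j$ belongs to a probe with probability at most $3\varepsilon$. Otherwise, both are played by one expert drawn from $p_j$. The forgetting argument for (3) then shows that the expected average loss in block $j$ is within $4\beta$ of $\langle p_j,\ell_j\rangle$.

The learner's total expected loss is thus at most $L\,\mathbb E\sum_j\langle p_j,\ell_j\rangle+\tilde O(\varepsilon T)$. Combining this with (6) and (7) proves the upper bound. Letting $\theta\downarrow0$ and using Theorem 2 gives the minimax exponent. $\blacksquare$

### C.5 Proof of Corollary 6

Restart the algorithm every $H$ rounds. Prefixing a fixed history to a strategy's argument preserves Condition 1, so Theorem 5 applies in each segment.

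By Lemma 3, changing the initial history changes a comparator's loss in a segment by $O(1)$. Changing its strategy in one round by $\Delta$ in the maximum norm changes that loss by $O(\Delta)$. Freezing the comparator within each segment therefore costs $O(HP_T)$ in total. The regret is at most $T^{1+o(1)}H^{-1/q}+O(HP_T)$. Take $H=\min\{T,\lceil(T/P_T)^{q/(q+1)}\rceil\}$, with $H=T$ when $P_T=0$. $\blacksquare$

## D Proof of Theorem 7

Write $\Xi$ for any quantity $\exp(O((\log T)^{D/(D+2)}))$. Let $v(\pi)$ be the expected loss of $\pi$ in round $m+1$. By Lemma 3, after at least $m$ rounds of $\pi$ from any history, the expected loss per round is within $\beta$ of $v(\pi)$.

Put $\delta=m^{-1/(D+2)}$. By Lemma 4, partition $\mathcal X^*$ into $\Xi$ cells of diameter at most $\delta$.

**Estimating one cell.** Play a member $\pi'$ of the cell for $n$ consecutive windows of $m+1$ rounds. For $\pi$ in the cell, let $w(\pi)$ be the likelihood ratio of $\pi$ to $\pi'$ on a window. Let $\hat v(\pi)$ be the average over windows of $w(\pi)$ times the loss in the window's last round. Each term has conditional mean within $\beta$ of $v(\pi)$.

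In each round, $\sum_a\pi(a\mid h)^2/\pi'(a\mid h)\le1+(e^\delta-1)^2$. Hence
$$\mathbb E[w(\pi)^2\mid\text{past}]\le e^{O(m\delta^2)}=\Xi,\qquad w(\pi)\le W:=e^{(m+1)\delta}=T^{o(1)}.$$
For $\pi_1,\pi_2$ in the cell at distance at most $s$, we also have
$$|w(\pi_1)-w(\pi_2)|\le(m+1)s\max\{w(\pi_1),w(\pi_2)\}.$$

Fix an accuracy $\varepsilon\in[T^{-1/2},T^{-1/8}]$. Connect $\pi'$ to each $\pi$ through nets of the cell at dyadic scales $s$, from $1$ down to a small constant multiple of $\varepsilon/(mW)$. The remainder below the last scale contributes at most $\varepsilon/4$ to the estimation error.

Apply Freedman's inequality to the centered difference along each link, with a union bound from Lemma 4. With probability at least $1-T^{-3}$, the links at every scale $s$ contribute at most
$$O\Big(ms\sqrt{\frac{\Xi\,(s^{-D}+\log T)}n}+\frac{msW(s^{-D}+\log T)}n\Big),$$
and the centered estimate for $\pi'$ is $\tilde O(n^{-1/2})$. As $D<2$, these terms sum to at most
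$$\frac{\Xi}{\sqrt n}+\frac{T^{o(1)}\varepsilon^{-\max\{D-1,0\}}}{n}.$$
For a suitable $n=\Xi\varepsilon^{-2}$, the first term is at most $\varepsilon/4$. The second is then $o(\varepsilon)$, because $D<2$ and $\varepsilon\le T^{-1/8}$. So $|\hat v-v|\le\varepsilon$ throughout the cell.

**Elimination.** Initially all of $\mathcal X^*$ survives. In phase $j\ge0$, put $\varepsilon_j=2^{-j}T^{-1/8}$. Estimate every cell that contains a survivor to accuracy $\varepsilon_j$, using a survivor as $\pi'$. Then discard the strategies whose estimate exceeds the infimum over survivors by more than $2\varepsilon_j$. The horizon ends before any phase with $\varepsilon_j<T^{-1/2}$ is completed.

With probability at least $1-1/T$, all completed estimates are accurate. In that case a minimizer of $v$ always survives, and every strategy played in phase $j\ge1$ has value within $8\varepsilon_j$ of the minimum.

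Phase $j$ lasts at most $\Xi\varepsilon_j^{-2}$ rounds, and each change of strategy costs $O(m)$. The regret is therefore at most
$$\Xi T^{1/4}+\sum_{j:\ \varepsilon_j\ge T^{-1/2}}\frac{\Xi}{\varepsilon_j}+O(\sqrt T)=\Xi\sqrt T.\qquad\blacksquare$$

## E Auxiliary Lemmas

**Proof of Lemma 3.** Couple the two plays maximally in each round. After $k$ consecutive agreements, the next round agrees with probability at least $(1-\gamma^{k+1})^2$.

From the start, or from any disagreement, let $V$ be the time until the next disagreement. Conditionally on the past,
$$\Pr(V<\infty)\le1-e^{-2\Gamma},\qquad\Pr(V=k)\le2\gamma^k.$$
For $z>1$ close enough to $1$,
$$\mathbb E[z^V;V<\infty]\le1-e^{-2\Gamma}+\sum_{k\ge1}2\gamma^k(z^k-1)=:\phi<1.$$
The expected sum of $z^t$ over all disagreement times $t$ is then at most $\phi/(1-\phi)$. So a disagreement after round $m$ has probability at most $z^{-m}/(1-\phi)$. $\blacksquare$

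**Proof of Lemma 4.** Let $k_0$ be the least integer $k\ge0$ with $\kappa_k\le\delta/4$, so that $\gamma^{k_0}=\Theta(\delta)$. Record $\lfloor(2/\delta)\log\pi(a\mid h)\rfloor$ for every action and every history of length at most $k_0$. Strategies with the same record are within distance $\delta/2+2\kappa_{k_0}\le\delta$.

Each entry for the empty history has $O(\delta^{-1}\log T)$ possible values. For a history $h$ of length $k\ge1$, the entry has $O(\gamma^{k-k_0})$ possible values once the entry for $h^{(k-1)}$ is known. The logarithm of the number of records is therefore
$$O\Big(\log\frac{\log T}\delta+\sum_{k=1}^{k_0}(AB)^k(1+k_0-k)\Big)=O(\delta^{-D}+\log\log T).\qquad\blacksquare$$
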